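# THE CONSISTENCY OF LINEARIZED CONSTRAINTS NEAR AN IRREGULAR FEASIBLE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a regularity condition, the linearization of a constraint system can be inconsistent arbitrarily close to a feasible point. This paper bounds the size of the inconsistency. For analytic functions and polyhedral constraint sets, two statements are shown to hold near every feasible point. First, the linearizations of the active constraints become exactly consistent once each residual is multiplied by a suitable factor of its own from a fixed interval $[\eta,1]$, $\eta>0$. Second, a point with infeasibility $r$ admits a step of length $O(r^\kappa)$ whose linearized infeasibility is $O(r^{1+\kappa})$, $\kappa>0$. For polynomials of degree at most $d\ge2$ in $n$ variables, the best universal values of $\eta$ and $\kappa$ lie between $4^{1-n}d^{-n}$ and $d^{-n}$, whatever the number of constraints. Among closed convex semialgebraic constraint sets, the second statement characterizes the polyhedra. The results are applied to Burke's robust linearization and to sequential quadratic programming (SQP).

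**Key words.** linearized constraints, degeneracy, sequential quadratic programming, Łojasiewicz inequality

**AMS subject classifications.** 90C30, 65K05, 32B10, 14P10

## 1. Introduction.

We study the constraints of the nonlinear program

$$\mathcal P:\quad \text{minimize } f(x)\quad\text{subject to } x\in\Omega:=\{x\in X: g(x)\in C\}.$$

Here $X\subset\mathbb R^n$ and $C\subset\mathbb R^m$ are nonempty, closed, and convex, while $f$ and $g$ are continuously differentiable near $X$. Newton-type methods replace $g(x)\in C$ by $g(x)+g'(x)s\in C$, and this inclusion need not have a solution.

One remedy, used by Powell [23], Vardi [28], and Byrd, Schnabel, and Shultz [9], is to shrink the residual. For equations it takes the form

$$\eta g(x)+g'(x)s=0,\qquad 0<\eta\le1.\tag{1.1}$$

Burke [7] pointed out that (1.1) can remain unsolvable. His example is

$$g(x)=(1-e^x,\ x),\tag{1.2}$$

for which $g(x)$ and $g'(x)$ are linearly independent at every $x\ne0$. Building on [6] and [8], he enlarges $C$ instead, by an amount computed from

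$$\varphi(x,\rho):=\min\{\operatorname{dist}(g(x)+g'(x)s\,|\,C): x+s\in X,\ \|s\|\le\rho\},\qquad x\in X.\tag{1.3}$$

Thus $\varphi(x,0)$ is the infeasibility of $x$, and $\varphi(x,\rho)$ is the part of it that the linear model cannot remove.

The inconsistency in (1.2) is, however, very mild near the solution. The step $s=-x$ leaves a residual of order $x^2$. It also solves (1.1) exactly if the two equations are allowed slightly different factors $\eta$. We ask whether this is an accident of the example: *how inconsistent can the linearized constraints be near a feasible point?*

Let $\bar x\in\Omega$, let $g$ be analytic at $\bar x$, and let $C$ and $X$ be polyhedral. With no regularity hypothesis, we prove that the example is typical in both respects.

(A) If each constraint active at $\bar x$ is given its own factor, then (1.1) is solvable near $\bar x$, with all factors in a fixed interval $[\eta,1]$, $\eta>0$ (Theorem 4.1 and Corollary 7.1).

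(B) There are $K,\kappa>0$ such that

$$\varphi\big(x,\,K\varphi(x,0)^\kappa\big)\le K\varphi(x,0)^{1+\kappa}\tag{1.4}$$

for all $x\in X$ near $\bar x$ (Theorem 4.3).

If $g$ is a polynomial map of degree at most $d$, one can take $\kappa=1/D(n,d)$ and any $\eta<1/D(n,d)$, where

$$D(n,d):=\binom{2n}{n-1}d^n\le 4^{n-1}d^n.\tag{1.5}$$

For $d\ge2$, no value above $d^{-n}$ works in general. The constant $K$ and the neighborhood depend on the data, and we do not close the gap between $d^n$ and $D(n,d)$.

Polyhedrality matters. Take $C=\{(u,v):v\ge u^2\}$ and $g(x)=(x,x^2-x^4)$. The constraint says that $x^4\le0$, but its linearization is $x^4+4x^3s+s^2\le0$. The left side is never below $x^4-4x^6$, so almost none of the infeasibility can be removed. Theorem 5.1 shows that every nonpolyhedral closed convex semialgebraic set admits such an example.

Earlier work on the question falls into three groups.

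The first relies on regularity. The linearization is consistent near $\bar x$ under Robinson's condition [24], and the solvability of (1.1) under an extended Mangasarian–Fromovitz condition is treated in [14]. Tone [27] and Spellucci [26] proposed relaxing the constraints individually. An error bound $\operatorname{dist}(x|\Omega)=O(\varphi(x,0)^\gamma)$ with $\gamma>1/2$ gives (B) at once, by stepping to the nearest feasible point. That argument fails for smaller $\gamma$.

The second group concerns Łojasiewicz inequalities. For a single equation, (B) is the gradient inequality [21]. Its nonsmooth extension [3] supplies directions of descent for the infeasibility of a system. But that extension also applies to the example above, in which (B) is false. Conversely, (B) implies a local error bound with exponent $1/D(n,d)$ for polynomial systems. In place of $D(n,d)$, Kurdyka and Spodzieja [18] have $d(6d-3)^{n-1}$ for equations. With inequalities, the bounds of Li, Mordukhovich, and Phạm [20] grow with the number of constraints, and that of Basu and Mohammad-Nezhad [1] is $d^{O(n^2)}$. For isolated solutions, Kollár [17] has a smaller constant than ours.

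The third group supplies our tools. Differentiation along complex arcs is a classical route to the gradient inequality; see Lejeune-Jalabert and Teissier [19]. The variety of §3 is a modification of one studied by Kashiwara and Kawai [16] and by Briançon, Maisonobe, and Merle [5], and the relation in Proposition 3.1(1) is known in that setting. Proposition 3.2(2) is a separation estimate of the kind given by Cygan [11]. Our contribution is to place the certificates of inconsistency on such a variety, retaining enough information to handle inequalities. To our knowledge, (A) and (B) for systems, their degree bounds, and the characterization of polyhedra are new.

Section 2 recalls some facts about analytic sets, and §3 applies them to the multipliers of the linearized constraints. The main results are proved in §4 and the converse in §5. Sections 6 and 7 contain the applications.

Our notation follows [7]. The symbol $\|\cdot\|$ denotes arbitrary fixed norms on $\mathbb R^n$ and $\mathbb R^m$, with unit ball $\mathbb B$ and dual norm $\|\cdot\|_0$. The normal cone to $C$ at $z$ is $N(z|C)$. We write $|\cdot|$ for the Euclidean norm on a real or complex space, and $a^\pm:=\max\{\pm a,0\}$. Degree bounds $d$ are at least one. An *arc with origin* $\bar z$ is a holomorphic map $z(\cdot)$ on a disc about $0\in\mathbb C$ with $z(0)=\bar z$.

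## 2. Analytic sets.

The following standard facts can be found in Chirka [10, Chap. 1].

**LEMMA 2.1.** *Let $G\subset\mathbb C^M$ be open, and let $A$ and $B$ be analytic subsets of $G$ such that $A\setminus B$ is a nonempty complex manifold of dimension $N\ge2$. Let $Z$ be the closure of $A\setminus B$ in $G$, and let $\bar z\in Z$.*

(1) *$Z$ is an analytic set of pure dimension $N$.*

(2) *Let $H$ be holomorphic on $G$, with $H(\bar z)=0$ and $Z\cap\{H=0\}$ nowhere dense in $Z$. There is an affine map $\ell:\mathbb C^M\to\mathbb C^{N-1}$ such that $\bar z$ is an isolated point of $Z\cap\{H=0,\ \ell=0\}$. The set $Z\cap\{\ell=0\}$ then has dimension one at $\bar z$ and contains an injective arc with origin $\bar z$.*

(3) *Let $\pi:G\to\mathbb C^N$ be holomorphic, with $\bar z$ an isolated point of $Z\cap\pi^{-1}(0)$. Then $\pi$ is a branched covering, with a finite number $k$ of sheets, from a bounded open neighborhood $V$ of $\bar z$ in $Z$ onto a ball $W$ about $0$. In particular:*

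- *the fiber over each $b\in W$ can be listed, with multiplicities, as $z_1(b),\dots,z_k(b)$;*
- *these points are distinct for all $b$ in a dense open subset of $W$;*
- *for each linear form $\xi$, the coefficients of $\prod_j(T-\xi(z_j(b)))$ are holomorphic in $b$;*
- *nowhere dense analytic subsets of $V$ have nowhere dense images.*

The sheets are counted by the bihomogeneous form of Bézout's theorem.

**LEMMA 2.2** (see [22]). *Consider $n+p$ polynomial equations in $(x,y)\in\mathbb C^n\times\mathbb C^p$, the $j$th having degree at most $d_j$ in $x$ and at most $e_j$ in $y$. The number of isolated solutions is at most the coefficient of $\alpha^n\beta^p$ in $\prod_j(d_j\alpha+e_j\beta)$.*

We also use two facts from convexity. By Helly's theorem [25, Thm. 21.6], finitely many convex subsets of $\mathbb R^n$ have a common point if every $n+1$ or fewer of them do. By Hoffman's theorem [15], the distance to a nonempty polyhedron lies between two positive multiples of the largest violation of its defining inequalities.

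## 3. The multiplier variety.

The inconsistency of a linear system is certified by a vector of multipliers $y$. Near an irregular point the normalized multipliers may be unbounded, but certain products formed from them stay bounded. We take these products as coordinates.

Let $U\subset\mathbb C^n$ be open and connected, and let $1\le p\le n+1$. Let $h_0,h_1,\dots,h_p$ be holomorphic on $U$, none identically zero; repetitions are allowed. For $(x,y)\in U\times\mathbb C^p$ define $\Phi(x,y):=(x,\lambda,\mu,w)$ by

$$\lambda_i:=y_ih_i(x),\qquad \mu_i:=y_ih_0(x)\quad(i=1,\dots,p),\qquad w:=\sum_{i=1}^p y_i\nabla h_i(x).\tag{3.1}$$

Let $Z$ be the closure of the range of $\Phi$ in $U\times\mathbb C^{2p+n}$. Every point of $Z$ satisfies

$$h_0(x)\lambda_i=h_i(x)\mu_i\quad(i=1,\dots,p),\qquad h_0(x)w=\sum_{i=1}^p\mu_i\nabla h_i(x).\tag{3.2}$$

Denote by $Z^\circ$ the set of solutions of (3.2) with $h_0(x)\ne0$. The map $\Phi$ sends $\{h_0\ne0\}\times\mathbb C^p$ biholomorphically onto $Z^\circ$, the inverse being given by $y=\mu/h_0(x)$. Since $\{h_0\neq0\}$ is dense in $U$, the set $Z$ is the closure of $Z^\circ$. Hence Lemma 2.1 applies with $N=n+p$.

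Put $H:=h_0h_1\cdots h_p$. Its zero set is nowhere dense in $Z$. Call an arc in $Z$ *admissible* if $H(x(t))\not\equiv0$. For such an arc, let $a_i\ge0$ denote the order of vanishing of $h_i(x(t))$ at $t=0$.

**PROPOSITION 3.1.** *Let $(x,\lambda,\mu,w)$ be the origin of an admissible arc. Then*

(1) $\sum_{i=1}^p a_i\lambda_i=0$;

(2) *$\lambda_i=0$ if $a_i>a_0$, and $\mu_i=0$ if $a_i<a_0$.*

*Proof.* For small $t\ne0$, no $h_i(x(t))$ vanishes, and (3.2) gives

$$\sum_{i=1}^p\lambda_i(t)\,\frac{t\,\frac{d}{dt}h_i(x(t))}{h_i(x(t))}=t\,w(t)^T\dot x(t).$$

Let $t\to0$ to obtain (1). For (2), compare the orders of the two sides of $h_0(x(t))\lambda_i(t)=h_i(x(t))\mu_i(t)$. □

**PROPOSITION 3.2.** *Let $\bar z\in Z\cap\{h_0=0\}$. There is an integer $D\ge1$ with the following properties.*

(1) *Some admissible arc with origin $\bar z$ has $a_i\le D$ for $i=0,\dots,p$.*

(2) *There is a $K>0$ such that every $z=(x,\lambda,\mu,w)\in Z$ near $\bar z$ lies within distance $K|h_0(x)|^{1/D}$ of a point of $Z\cap\{h_0=0\}$.*

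*If the $h_i$ are polynomials of degree at most $d$, one can take $D=D(n,d)$.*

*Proof.* Choose $\ell$ and an injective arc as in Lemma 2.1(2). The arc is admissible. Let $I$ be the set of indices $i\in\{0,\dots,p\}$ for which $h_i$ vanishes at $\bar z$. For $i\in I$, Lemma 2.1(3) applies to $\pi_i:=(h_i,\ell)$. Let $k_i$ be the number of sheets, and let $D$ be any integer with $D\ge\max_{i\in I}k_i$.

(1) If $i\notin I$, then $a_i=0$. If $i\in I$ and $c\ne0$ is small, the equation $h_i(x(t))=c$ has $a_i$ distinct roots near $0$. They give $a_i$ distinct points in the fiber of $\pi_i$ over $(c,0)$. Hence $a_i\le k_i$.

(2) We use the covering $\pi_0$. For a linear form $\xi$ of norm one, put

$$P_\xi(b,T):=\prod_{j=1}^{k_0}\big(T-\xi(z_j(b))\big).$$

The coefficients are holomorphic and bounded on $W$, uniformly in $\xi$. By Cauchy's estimates they are Lipschitz on a smaller ball, again uniformly in $\xi$.

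For $z\in Z$ near $\bar z$, set $b:=(h_0(x),\ell(z))$ and $b':=(0,\ell(z))$. Since $P_\xi(b,\xi(z))=0$,

$$\prod_{j=1}^{k_0}|\xi(z-z_j(b'))|=|P_\xi(b',\xi(z))-P_\xi(b,\xi(z))|\le K_1|h_0(x)|,$$

with $K_1$ independent of $z$ and $\xi$. The function $\max_{|\xi|=1}\prod_j|\xi(v_j)|$ is continuous and positive on $k_0$-tuples of unit vectors, so it has a positive minimum there. Therefore

$$\prod_{j=1}^{k_0}|z-z_j(b')|\le K_2|h_0(x)|.$$

Each $z_j(b')$ lies in $Z\cap\{h_0=0\}$, and the nearest of them gives (2).

It remains to bound $k_i$ in the polynomial case. Choose $b$ so that the fiber of $\pi_i$ over $b$ consists of $k_i$ distinct points, all in $Z^\circ$. These correspond to $k_i$ isolated solutions of $\pi_i(\Phi(x,y))=b$. The first equation of this system has degree at most $d$ in $x$ and does not involve $y$. The other $n+p-1$ equations have degree at most $d$ in $x$ and at most one in $y$. By Lemma 2.2 and the inequality $p\le n+1$,

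$$k_i\le\binom{n+p-1}{n-1}d^n\le D(n,d).\qquad\square$$

## 4. Consistency.

We begin with (1.1), giving each equation its own factor. In the next two proofs, functions that vanish identically near $\bar x$ are discarded, and the others are extended holomorphically to a ball $U\subset\mathbb C^n$ about $\bar x$.

**THEOREM 4.1.** *Let $h_1,\dots,h_q$ be real analytic near $\bar x\in\mathbb R^n$ and vanish at $\bar x$. There is an $\eta\in(0,1)$ such that, for every $x$ near $\bar x$, the system*

$$\eta_ih_i(x)+h_i'(x)s=0,\qquad \eta\le\eta_i\le1\qquad(i=1,\dots,q)\tag{4.1}$$

*has a solution $(s,\eta_1,\dots,\eta_q)$. If the $h_i$ are polynomials of degree at most $d$, this holds for every $\eta\in(0,1/D(n,d))$.*

*Proof.* For fixed $x$ and $\eta$, the $i$th condition confines $s$ to a convex subset of $\mathbb R^n$. By Helly's theorem it suffices to treat each of the finitely many subfamilies with at most $n+1$ members. So assume that $q=p\le n+1$.

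Suppose the assertion is false. Then there are points $x^k\to\bar x$ at which (4.1) is unsolvable with $\eta=\eta^k$. Here $\eta^k\to\bar\eta:=0$ in the analytic case, and $\eta^k=\bar\eta<1/D(n,d)$ in the polynomial case.

The compact box $\prod_i[\eta^k,1]\,h_i(x^k)$ does not meet the range of the Jacobian of $(h_1,\dots,h_p)$ at $x^k$. Hence some $y^k$ is orthogonal to this range and has positive inner product with every point of the box. With $\lambda_i^k:=y_i^kh_i(x^k)$, this gives

$$\sum_iy_i^k\nabla h_i(x^k)=0,\qquad \eta^k\sum_i(\lambda_i^k)^+>\sum_i(\lambda_i^k)^-.\tag{4.2}$$

Scale $y^k$ so that $\sum_i|\lambda_i^k|=1$.

Pass to a subsequence on which the same index $j$ minimizes $|h_j(x^k)|$, and form $Z$ with $h_0:=h_j$. The points $\Phi(x^k,y^k)$ have $|\mu_i^k|\le|\lambda_i^k|$ and $w^k=0$. So they have a cluster point $\bar z=(\bar x,\lambda,\mu,0)\in Z$. By (4.2) and the scaling,

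$$\bar\eta\sum_i\lambda_i^+\ge\sum_i\lambda_i^-\qquad\text{and}\qquad\sum_i\lambda_i^+>0.$$

Take the arc of Proposition 3.2(1) with origin $\bar z$. Every $h_i$ vanishes at $\bar x$, so $1\le a_i\le D$. Proposition 3.1(1) now yields

$$0=\sum_ia_i\lambda_i\ge\sum_i\lambda_i^+-D\sum_i\lambda_i^-\ge(1-D\bar\eta)\sum_i\lambda_i^+>0,$$

a contradiction. □

Next we keep every factor equal to one and estimate the residual.

**PROPOSITION 4.2.** *Let $h_1,\dots,h_q$ be as in Theorem 4.1, and put $r(x):=\max_ih_i(x)^+$. There are $K,\kappa>0$ such that, for every $x$ near $\bar x$, some $s$ satisfies*

$$|s|\le Kr(x)^\kappa,\qquad h_i(x)+h_i'(x)s\le Kr(x)^{1+\kappa}\quad(i=1,\dots,q).\tag{4.3}$$

*For polynomials of degree at most $d$, one can take $\kappa=1/D(n,d)$.*

*Proof.* If $r(x)=0$, take $s=0$. Otherwise $r(x)=h_0(x)>0$, where $h_0$ is one of the given functions. Apply Helly's theorem to the convex sets

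$$\{s:\ |s|\le\varepsilon,\ h_i(x)+h_i'(x)s\le\varepsilon h_0(x)\},\qquad \varepsilon:=Kh_0(x)^\kappa.\tag{4.4}$$

There are finitely many choices of $h_0$ and of a subfamily with at most $n+1$ members. So it suffices to find $K$ and $\kappa$ for one such choice, which we label $h_0$ and $h_1,\dots,h_p$.

By the minimax theorem, the sets (4.4) with $i=1,\dots,p$ have a common point if and only if

$$\sum_iy_ih_i(x)\le\varepsilon\Big(h_0(x)\sum_iy_i+\Big|\sum_iy_i\nabla h_i(x)\Big|\Big)\quad\text{for all }y\ge0.$$

Let $S$ be the set of real points $z=\Phi(x,y)$ for which $x$ lies in a fixed small closed ball about $\bar x$, $r(x)=h_0(x)>0$, $y\ge0$, and

$$\sum_i\mu_i+|w|=1,\qquad \sum_i\lambda_i\ge0.$$

By homogeneity in $y$, we need only prove that

$$\sum_i\lambda_i\le Kh_0(x)^\kappa\quad\text{for all }z\in S\text{ with }x\text{ near }\bar x.\tag{4.5}$$

On $S$ we have $\mu_i\ge0$ and $\lambda_i\le\mu_i$. Hence $\sum_i\lambda_i^-\le\sum_i\lambda_i^+\le1$, and the closure of $S$ is a compact subset of $Z$. Its part over $\bar x$ lies in $\{h_0=0\}$. Cover this part by finitely many of the open neighborhoods provided by Proposition 3.2(2). They contain every $z\in S$ with $x$ close enough to $\bar x$. Let $K_1$ and $D$ be the largest of the corresponding constants. For each such $z$ there is then a point $z'=(x',\lambda',\mu',w')\in Z$, possibly not real, with

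$$h_0(x')=0,\qquad |z-z'|\le\delta:=K_1h_0(x)^{1/D}.$$

By Proposition 3.2(1), $z'$ is the origin of an admissible arc, and $a_0\ge1$ for this arc. Put $J:=\{i:a_i<a_0\}$. The two parts of Proposition 3.1 give

$$\sum_i\lambda_i'=\sum_i\Big(1-\frac{a_i}{a_0}\Big)\lambda_i'=\sum_{i\in J}\Big(1-\frac{a_i}{a_0}\Big)\lambda_i'.$$

For $i\in J$ the coefficient lies in $(0,1]$. Also $\mu_i'=0$, so that

$$\operatorname{Re}\lambda_i'\le\lambda_i+\delta\le\mu_i+\delta\le2\delta.$$

It follows that $\sum_i\lambda_i\le p\delta+\operatorname{Re}\sum_i\lambda_i'\le3p\delta$. This is (4.5) with $\kappa=1/D$. □

We can now prove statement (B).

**THEOREM 4.3.** *Let $C$ and $X$ be polyhedral, let $\bar x\in\Omega$, and let $g$ be analytic near $\bar x$. There are $K,\kappa>0$ such that, for all $x\in X$ near $\bar x$,*

(1) $\varphi(x,K\varphi(x,0)^\kappa)\le K\varphi(x,0)^{1+\kappa}$;

(2) $\operatorname{dist}(x|\Omega)\le(4K/\kappa)\,\varphi(x,0)^\kappa$.

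*If $g$ is a polynomial map of degree at most $d$, one can take $\kappa=1/D(n,d)$.*

*Proof.* (1) Describe $C$ and $X$ by finitely many affine inequalities, and compose those for $C$ with $g$. Let $h_i\le0$, $i=1,\dots,q$, be the resulting inequalities that are active at $\bar x$. If there are none, the assertion is trivial.

By Hoffman's theorem, $r(x)$ and $\varphi(x,0)$ are bounded by multiples of each other for $x\in X$ near $\bar x$. Take $s$ as in (4.3). Since $s\to0$ as $x\to\bar x$, the linearizations of the inactive inequalities are satisfied. A second use of Hoffman's theorem gives

$$\operatorname{dist}(x+s|X)+\operatorname{dist}(g(x)+g'(x)s|C)=O(r(x)^{1+\kappa}).$$

Replacing $x+s$ by a nearest point of $X$ changes $s$ by $O(r(x)^{1+\kappa})$, and (1) follows.

(2) Put $\psi(x):=\varphi(x,0)^\kappa$. At an infeasible $x\in X$ near $\bar x$, part (1) gives a step $s\ne0$ with $x+s\in X$ and $\|s\|\le K\psi(x)$ whose linearized infeasibility is at most $\varphi(x,0)/2$. By convexity, $\varphi(x+ts,0)\le(1-t/2)\varphi(x,0)+o(t)$ as $t\downarrow0$. Thus

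$$\psi(x+ts)\le\psi(x)-\frac{\kappa}{2K}\,t\|s\|+o(t).\tag{4.6}$$

Now let $\hat x$ minimize $\psi(\cdot)+(\kappa/4K)\|\cdot-x\|$ over $X$. Then $\|\hat x-x\|\le(4K/\kappa)\psi(x)$, so $\hat x$ is near $\bar x$ when $x$ is. If $\hat x$ were infeasible, (4.6) at $\hat x$ would contradict its minimality. □

For fixed $n$, the dependence on $d$ cannot be improved. The examples use a chain of equations familiar from the study of Łojasiewicz exponents; see [17].

**PROPOSITION 4.4.** *Let $n\ge1$ and $d\ge2$. For each of the following statements there is a polynomial map of degree at most $d$ for which it holds, with $X=\mathbb R^n$, $C=\{0\}$, and $\bar x=0$.*

(1) *The conclusion of Theorem 4.1 fails for every $\eta>d^{-n}$.*

(2) *Inequality* (1.4) *fails for every $K$ and every $\kappa>d^{-n}$.*

(3) *The estimate $\inf_s\|g(x)+g'(x)s\|=O(\|g(x)\|^{1+\kappa})$, in which the step is unrestricted, fails for every $\kappa>1/((d-1)d^{n-1})$.*

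*Proof.* Let $c_j(x):=x_{j+1}-x_j^d$ for $j=1,\dots,n-1$. Consider the points $x=(t,t^d,\dots,t^{d^{n-1}})$ as $t\downarrow0$, and write $\sigma_j:=s_j/x_j$. At these points

$$c_j(x)=0,\qquad c_j'(x)s=x_{j+1}(\sigma_{j+1}-d\sigma_j).$$

(1) Take the functions $c_j$, $x_1$, and $x_n^d$. Then (4.1) forces $\sigma_{j+1}=d\sigma_j$. The factor of $x_n^d$ is therefore $d^n$ times the factor of $x_1$.

(2) Take $g=(c,x_n^d)$, so that $\varphi(x,0)$ has order $t^{d^n}$. A linearized residual of size $o(t^{d^n})$ forces $\sigma_{j+1}-d\sigma_j\to0$ and $d\sigma_n\to-1$. Hence $\sigma_1\to-d^{-n}$, and $\|s\|$ is at least of order $t$.

(3) Take $g=(c,x_n^{d-1},x_1x_n^{d-1})$ and $a:=(d-1)d^{n-1}$, so that $\|g(x)\|$ has order $t^a$. A linearized residual of size $o(t^{a+1})$ would force

$$\sigma_{j+1}-d\sigma_j\to0,\qquad 1+(d-1)\sigma_n\to0,\qquad 1+\sigma_1+(d-1)\sigma_n\to0.$$

The last two relations give $\sigma_1\to0$. The first then gives $\sigma_n\to0$, contradicting the second. □

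*Remarks.* (1) Analyticity cannot be weakened to infinite differentiability. The function $e^{-1/x^2}(2+\sin x^{-3})$ has critical points with positive values that accumulate at its zero. Both (4.1) and (1.4) fail along these points.

(2) The steps in Theorem 4.3 may be much longer than $\varphi(x,0)^{1/2}$. The theorem therefore describes the linear model, and does not assert that a full step reduces the true infeasibility.

## 5. Nonpolyhedral constraint sets.

The model (1.3) keeps the curvature of $C$ and discards that of $g$. Diehl, Jarre, and Vogelbusch [12] showed that the interaction of these two curvatures can slow SQP-type methods. The next result shows that it can also destroy (B), for every semialgebraic $C$ that is not a polyhedron.

**THEOREM 5.1.** *Let $C\subset\mathbb R^m$ be closed, convex, and semialgebraic, but not polyhedral, and let $X=\mathbb R$. There is a polynomial map $g:\mathbb R\to\mathbb R^m$ of degree at most four, with $g(0)\in C$, such that as $x\to0$:*

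(1) *$\varphi(x,\rho)=(1+o(1))x^4$, uniformly in $\rho\ge0$;*

(2) *all $s$ with $\operatorname{dist}(g(x)+g'(x)s|C)\le\varphi(x,0)$ satisfy $|s|=O(x^2)$.*

*Consequently, a nonempty closed convex semialgebraic set $C$ satisfies* (B) *for all analytic $g$ if and only if it is polyhedral.*

*Proof.* After a translation, $0$ lies in the relative interior of $C$. The gauge $\gamma$ of $C$ is a finite convex semialgebraic function on the span $E$ of $C$, and $C=\{z\in E:\gamma(z)\le1\}$. It is analytic on a dense open subset of $E$ with finitely many components [2].

Suppose that its Hessian vanished on this subset. On each component $\gamma$ would equal an affine function, which by convexity would minorize $\gamma$ on $E$. Then $\gamma$ would be the maximum of finitely many affine functions, and $C$ would be polyhedral. Hence there are $z,v\in E$ such that $\gamma$ is analytic near $z$ and $\langle v,\nabla^2\gamma(z)v\rangle>0$. Moving $z$ slightly, we can assume that $\gamma(z)>0$.

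For small $t$ put

$$c(t):=\frac{z+tv}{\gamma(z+tv)}\in C,\qquad y(t):=\nabla\gamma(z+tv)\in E.$$

Since $\gamma$ is sublinear, $\langle y(t),\cdot\rangle\le1$ on $C$, with equality at $c(t)$. Thus $\langle y(t),c'(t)\rangle=0$, and

$$\|y(t)\|_0\operatorname{dist}(\zeta|C)\ge\langle y(t),\zeta-c(t)\rangle\quad\text{for all }\zeta\in\mathbb R^m.\tag{5.1}$$

From the identity $\langle y(0),c(t)\rangle=(\gamma(z)+t\gamma'(z)v)/\gamma(z+tv)$ we obtain

$$\beta:=-\langle y(0),c''(0)\rangle=\langle v,\nabla^2\gamma(z)v\rangle/\gamma(z)>0.$$

Choose $u$ with $\|u\|=1$ and $\langle y(0),u\rangle=\|y(0)\|_0$. Let $g(x)$ be the sum of $x^4u$ and the Taylor polynomial of degree four of $c$ at $0$. Then

$$g(x)+g'(x)s=c(x)+sc'(x)+x^4u+O(|x|^5+|x|^3|s|).\tag{5.2}$$

In particular $\varphi(x,\rho)\le\varphi(x,0)\le(1+o(1))x^4$.

Apply (5.1) to the point (5.2) with $t=x+s$. We have $c(x)+sc'(x)-c(x+s)=-\frac12s^2c''(x)+O(|s|^3)$, and $\langle y(t),u\rangle>0$ for small $t$. So, for $x$ and $s$ in a fixed small interval about $0$,

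$$\|y(x+s)\|_0\operatorname{dist}(g(x)+g'(x)s|C)\ge\frac\beta4s^2-O(|x|^5+|x|^3|s|)\ge\frac\beta8s^2-O(|x|^5).$$

This proves (2) for the steps in that interval. By convexity the steps considered in (2) form an interval containing $0$, so for small $x$ there are no others.

Finally, apply (5.1) with $t=x$. For $s=O(x^2)$, (5.2) gives

$$\operatorname{dist}(g(x)+g'(x)s|C)\ge x^4\frac{\langle y(x),u\rangle}{\|y(x)\|_0}-O(|x|^5)=(1-o(1))x^4.$$

By (2), this covers every minimizer in (1.3), and (1) follows. The last assertion combines (1) with Theorem 4.3. □

## 6. Application to the robust linearization.

Fix $0<\rho_1\le\rho_2$ and $\theta\in(0,1]$. The constraint region of Burke's subproblems [7, §2] is

$$L\Omega(x):=\{s\in[X-x]\cap\rho_2\mathbb B:\ g(x)+g'(x)s\in C+\nu(x)\mathbb B\},$$

where $\nu(x):=(1-\theta)\varphi(x,0)+\theta\varphi(x,\rho_1)$. His subproblem $LP(x)$ minimizes $f'(x)s$ over $L\Omega(x)$, and its multipliers determine the penalty parameter. A point $x\in X$ is a nonfeasible stationary point when $\varphi(x,\rho_1)=\varphi(x,0)>0$.

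**COROLLARY 6.1.** *Let $C$ and $X$ be polyhedral, let $g$ be analytic near $\bar x\in X$, and let $x\to\bar x$ through infeasible points of $X$.*

(1) *The ratio $\varphi(x,\rho_1)/\varphi(x,0)$ tends to $0$ if $\bar x$ is feasible, and to $1$ if $\bar x$ is a nonfeasible stationary point.*

(2) *If $\bar x$ is feasible and $\theta<1$, the Kuhn–Tucker multipliers $y$ of $LP(x)$ for the constraint involving $g$ satisfy $\|y\|_0=O(1/\varphi(x,0))$.*

*Proof.* (1) The first limit follows from Theorem 4.3. The second follows from the continuity of $\varphi(\cdot,\rho)$ [7, Prop. 4.1(4)].

(2) Let $s$ solve $LP(x)$ with multiplier $y$, and let $\hat s$ attain $\varphi(x,\rho_1)$. The optimality conditions, which include $y\in N(g(x)+g'(x)s\,|\,C+\nu(x)\mathbb B)$, give

$$0\le f'(x)(\hat s-s)+\langle y,g'(x)(\hat s-s)\rangle\le2\rho_2\|\nabla f(x)\|_0-\|y\|_0[\nu(x)-\varphi(x,\rho_1)].$$

By (1), the bracket equals $(1-\theta)(1-o(1))\varphi(x,0)$. □

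For analytic $g$ and polyhedral sets, then, a test that declares infeasibility when the ratio exceeds a fixed number in $(0,1)$ cannot be triggered sufficiently close to a feasible point. In the example of Theorem 5.1 it is triggered at every infeasible point near the solution.

Now consider an iteration

$$x_{k+1}=x_k+t_ks_k,\qquad s_k\in L\Omega(x_k),\qquad x_0\in X,\tag{6.1}$$

whose step sizes $t_k\in(0,1]$ satisfy

$$t_k\downarrow0,\qquad t_k-t_{k+1}\le\tfrac\theta4t_k^2\quad\text{for all large }k.\tag{6.2}$$

One may take $t_k=a/k^b$ for large $k$, with $0<b<1$, or with $b=1$ and $a\ge4/\theta$. The choice of $s_k$ in $L\Omega(x_k)$ is arbitrary, so it may come from any model of $f$, including a noisy one.

Facchinei, Kungurtsev, Lampariello, and Scutari [13] study iterations of this form. Without regularity, they prove that a bounded sequence has a stationary cluster point. We obtain a rate of convergence to feasibility, also without regularity, whose order does not depend on $\kappa$.

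**THEOREM 6.2.** *Let $\{x_k\}$ satisfy* (6.1) *and* (6.2).

(1) *Let $C$ and $X$ be polyhedral, and let $g$ be analytic near $X$. If $\{x_k\}$ is bounded and has a feasible cluster point, then $\varphi(x_k,0)=O(t_k)$.*

(2) *Let $C$, $X$, and $g$ be as in Theorem 5.1, with Euclidean norms. If $x_0>0$ is small enough, then $x_k\to0$, but for some $c>0$*

$$\varphi(x_k,0)\ge c\Big(1+\sum_{j<k}t_j\Big)^{-4}\quad\text{for all }k.$$

*Proof.* (1) Let $Q\subset X$ be a compact convex set containing the iterates, and write $\varphi_k:=\varphi(x_k,0)$. By Theorem 4.3 and compactness, there is an $r_0>0$ such that $\varphi(x,\rho_1)\le\varphi(x,0)/4$ whenever $x\in Q$ and $\varphi(x,0)\le r_0$. Convexity and Taylor's theorem then give a constant $M>0$ with

$$\varphi_{k+1}\le(1-\tfrac34\theta t_k)\varphi_k+Mt_k^2\quad\text{whenever }\varphi_k\le r_0.$$

Choose $k_0$ so that (6.2) holds from $k_0$ on, $\varphi_{k_0}\le r_0$, and $A:=r_0/t_{k_0}\ge2M/\theta$. If $k\ge k_0$ and $\varphi_k\le At_k$, then $\varphi_k\le r_0$ and

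$$\varphi_{k+1}\le At_k-\tfrac34\theta At_k^2+\tfrac12\theta At_k^2\le At_{k+1}.$$

The result follows by induction.

(2) The function $\varphi(\cdot,0)$ is semialgebraic and asymptotic to $x^4$. It therefore has a positive derivative on some interval $(0,\varepsilon]$. At $x\in(0,\varepsilon]$ the convex function $s\mapsto\operatorname{dist}(g(x)+g'(x)s|C)$ has the same derivative at $s=0$. Hence $\delta(x):=\varphi(x,0)-\varphi(x,\rho_1)>0$, and every $s\in L\Omega(x)$ is negative with $|g'(x)||s|\ge\theta\delta(x)$.

By Theorem 5.1(2), also $|s|\le c_1x^2$, and we can assume that $c_1\varepsilon\le1/2$. For $x_0\in(0,\varepsilon]$ the iterates are thus positive and decreasing, and

$$1/x_{k+1}\le1/x_k+2c_1t_k.$$

Summing and using Theorem 5.1(1) gives the lower bound.

Condition (6.2) implies that $\sum_kt_k=\infty$. If the limit of $x_k$ were positive, the continuity of $\delta$ would bound $|s_k|$ away from zero, which is impossible. □

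*Remark.* With $t_k=a/k$ and $a\ge4/\theta$, the infeasibility is $O(1/k)$ in part (1), and at least a multiple of $(\log k)^{-4}$ in part (2).

## 7. Application to SQP.

Suppose first that $C=\mathbb R_-^{m_1}\times\{0\}$, so that each component of $g$ defines one inequality or one equation. Recall that a norm is *absolute* if it depends only on the moduli of the coordinates. All weighted $\ell_p$ norms are absolute.

**COROLLARY 7.1.** *Let $C$ be as above, let $X$ be polyhedral, let $\bar x\in\Omega$, and let $g$ be analytic near $\bar x$. Put $I:=\{i:g_i(\bar x)=0\}$ and fix $\rho>0$. There are an $\eta\in(0,1)$ and a neighborhood $V$ of $\bar x$ such that the following hold for all $x\in X\cap V$.*

(1) *Some $s\in[X-x]\cap\rho\mathbb B$ with $|s|\le|x-\bar x|$ and some $\eta_i\in[\eta,1]$ satisfy*

$$\eta_ig_i(x)+g_i'(x)s=0\quad(i\in I),\qquad g_i(x)+g_i'(x)s<0\quad(i\notin I).$$

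(2) *The inequality $\varphi(x,\rho)\le(1-\eta)\varphi(x,0)$ holds simultaneously for all absolute norms on $\mathbb R^m$. In particular, $V$ contains no nonfeasible stationary point for any of them.*

*For polynomials of degree at most $d$, any $\eta\in(0,1/D(n,d))$ can be used.*

*Proof.* Apply Theorem 4.1 to the family consisting of the $g_i$ with $i\in I$, the affine functions defining $X$ that are active at $\bar x$, and the functions $x_j-\bar x_j$. The last of these give $|s_j|\le|x_j-\bar x_j|$. For small $V$, it follows that $\|s\|\le\rho$ and that the linearized inactive constraints hold strictly. The active constraints of $X$ are preserved because no factor exceeds one. This proves (1).

In the linear model, this step multiplies the violation of each constraint by at most $1-\eta$. An absolute norm is monotone in the moduli of the coordinates, and the associated distance to $C$ is the norm of the vector of violations. This proves (2). □

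*Remark.* Part (2) does not extend to all norms. In example (1.2), each $x\ne0$ is a nonfeasible stationary point for an inner product norm that makes $g(x)$ and $g'(x)$ orthogonal.

Theorem 4.3 also applies to the optimality conditions of $\mathcal P$. Let $X=\mathbb R^n$ and $L(x,y):=f(x)+\langle y,g(x)\rangle$. The Kuhn–Tucker conditions read $F(x,y)\in\Gamma$, where

$$F(x,y):=(\nabla_xL(x,y),\,g(x),\,y),\qquad \Gamma:=\{0\}\times\{(z,y):z\in C,\ y\in N(z|C)\}.$$

The inclusion $F(x,y)+F'(x,y)\Delta\in\Gamma$ is the Kuhn–Tucker system of the SQP subproblem with the exact Hessian. Its exact solvability is usually derived from regularity and second-order conditions; see Bonnans [4]. Solvability up to a small relative residual needs neither.

**COROLLARY 7.2.** *Let $C$ be polyhedral, let $(\bar x,\bar y)$ be a Kuhn–Tucker pair, and let $f$ and $g$ be analytic near $\bar x$. There are $K,\kappa>0$ with the following property. For every $(x,y)$ near $(\bar x,\bar y)$, with $r:=\operatorname{dist}(F(x,y)|\Gamma)$, some primal-dual step $\Delta$ satisfies*

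$$|\Delta|\le Kr^\kappa,\qquad \operatorname{dist}(F(x,y)+F'(x,y)\Delta\,|\,\Gamma)\le Kr^{1+\kappa}.$$

*Proof.* The set $\Gamma$ is a finite union of convex polyhedra. For $(x,y)$ near $(\bar x,\bar y)$, any of them that is nearest to $F(x,y)$ contains $F(\bar x,\bar y)$. Apply Theorem 4.3(1) to $F$ and to each polyhedron containing $F(\bar x,\bar y)$, and take the smallest $\kappa$ and the largest $K$. □
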